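# JASPA Converges Without Intermediate Equilibria Under an Adaptive Connection Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong, Garcia and Barrera proved that their JASPA algorithm for joint access point selection and power allocation converges almost surely to a Nash equilibrium if each of the $N$ users remembers at least $N$ best replies. Their theorem requires an exact power equilibrium before every association decision. We remove this requirement. With the same memory, one averaged water-filling step of size at most $1/N$ per decision suffices for all positive channel gains, provided the users apply a connection cost computed from the latest change of the potential. The limit is an exact equilibrium, and the number of handovers has a geometric tail. The cost is zero when the power equilibria are exact, so the original theorem is a special case. For almost all gains no cost is needed.

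We then treat the simultaneous variant Si-JASPA. It converges under a cost of the same kind, for nonincreasing stepsizes with divergent sum that tend to zero or are at most $1/N$, given a larger memory that is independent of the gains. For almost all gains the cost can again be dropped if the stepsizes are also bounded away from zero. A two-user example shows that it cannot be dropped on every network.

## I. Introduction

### A. Motivation and Related Work

Consider an uplink network in which each cognitive user (CU) chooses one access point (AP) and divides its power among the channels of that AP. Hong, Garcia and Barrera [1] model this as a game and call its pure Nash equilibria *joint equilibrium profiles* (JEPs). Their JASPA algorithm alternates two operations. An inner loop brings the powers to an equilibrium for the current association. Each CU then records its best AP and draws its next AP from its last $M$ records. The main result, [1, Theorem 2], is that JASPA converges to a JEP with probability one if $M\ge N$.

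In general the inner loop reaches its equilibrium only in the limit, so the theorem does not cover an implementation that stops it. The authors of [1] regard the intermediate equilibria as a drawback and propose two variants without them. For the sequential variant they prove that the values of the potential converge. The simultaneous variant, Si-JASPA, is supported by simulations. The longer papers [2], [3] obtain a convergence proof for a different algorithm, J-JASPA, in which the APs store power and interference profiles for the sets of CUs that they have served. We know of no convergence proof for Si-JASPA, or for JASPA with a finite inner loop.

For a fixed association, the convergence of iterative water-filling is well understood [3], [4], and the power equilibrium is unique for almost all gains [5]. Best-response methods for general mixed-integer potential games [6], [7] let the players act in turn, so that the potential is monotone. In JASPA several CUs may move at once, and a CU is forced to move when its AP drops out of its memory. In Si-JASPA there is a further difficulty: a CU that moves responds to interference that is changing in the same round.

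### B. Contributions and Organization of This Work

We prove three results.

1. **Finite inner loops (Theorem 1).** Let $M\ge N$, and let each inner loop consist of any positive number of averaged water-filling steps of a fixed size at most $1/N$. With an adaptive connection cost, JASPA converges almost surely to an exact JEP on every network. With no cost it does so for almost all gains. The theorem also allows exact inner loops, and then it contains [1, Theorem 2].
2. **No inner loop (Theorem 2).** Si-JASPA converges almost surely under an explicit condition on its stepsizes and memory. For stepsizes at most $1/N$, memory $(N+1)W$ suffices, where $W$ is the number of APs. The limit is an exact JEP under the adaptive cost, and an equilibrium up to the costs under the fixed costs used in [1]. With no cost, we need generic gains and stepsizes bounded away from zero.
3. **A counterexample (Proposition 1).** With no cost, both algorithms can switch APs forever on a nongeneric network, whatever the memory.

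The main new tool is Lemma 2. It shows that the loss from water-filling against outdated interference is at most the potential gained by the power step that changed the interference.

Section II gives the model and Section III studies the power updates. Sections IV and V prove the two theorems. Section VI contains the example, and Section VII concludes.

## II. Problem Statement and System Model

### A. Considered Network

There are $N\ge2$ CUs and $W\ge2$ APs. The $K$ channels are partitioned into nonempty sets $\mathcal K_w$, one for each AP $w$. Channel $k$ has noise power $n(k)>0$. CU $i$ has power budget $\bar p_i>0$ and power gain $g_i(k)>0$ on channel $k$. At AP $w$ its feasible set is

$$\mathcal F_{i,w}=\Big\{q\in\mathbb R_+^K:\ q(k)=0\text{ for }k\notin\mathcal K_w,\ \sum_kq(k)\le\bar p_i\Big\}.$$

A *profile* $(a,p)$ consists of an association $a\in\{1,\dots,W\}^N$ and powers $p\in\mathcal F^a=\prod_i\mathcal F_{i,a(i)}$.

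### B. The Game and Its Potential

Define the received powers and the potential by

$$S_k(p)=n(k)+\sum_ig_i(k)p_i(k),\qquad P(p)=\sum_k\log S_k(p).$$

The rate of CU $i$ is $R_i(p)=P(p)-P(0,p_{-i})$. Its unique best power vector at AP $w$ is the water-filling vector $\Phi_{i,w}(p)$, with entries

$$\Big[\lambda-\frac{S_k(0,p_{-i})}{g_i(k)}\Big]^+,\qquad k\in\mathcal K_w,$$

where $\lambda>0$ makes them sum to $\bar p_i$. The rate improvement from using this vector is

$$G_{i,w}(p)=P(\Phi_{i,w}(p),p_{-i})-P(p).$$

A profile is a *JEP* if $G_{i,w}(p)\le0$ for all $i,w$.

Let $\bar P(a)$ be the maximum of $P$ on $\mathcal F^a$, and $\mathcal E(a)$ the set of maximizers. Since $P$ is smooth and concave, $\mathcal E(a)$ is the set of power equilibria for $a$. The *gap* of a profile is

$$\Gamma(a,p)=\bar P(a)-P(p).$$

For costs $c=(c_i)$, a profile is a *$c$-JEP* if $p\in\mathcal E(a)$ and $G_{i,w}(p)\le c_i$ for all $i,w$.

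All feasible powers lie in the compact convex set $X=\{p\ge0:\sum_kp_i(k)\le\bar p_i\ \forall i\}$. Put $D=\max_XP-\min_XP$, so that $0\le\Gamma\le D$. Since $\nabla P$ is bounded on $X$, the functions $G_{i,w}$ have a common Lipschitz constant $\Lambda>0$ there. All norms are Euclidean.

## III. Properties of the Power Updates

**Definition 1.** A *power step* from $(a,p)$ with weights $\theta_j>0$ produces

$$p_j'=(1-\theta_j)p_j+\theta_j\Phi_{j,a(j)}(p),\qquad j=1,\dots,N.$$

It is *safe* if $\sum_j\theta_j\le1$.

The first lemma combines the averaging argument of [8] with a standard error-bound argument in the manner of [9]. We use Hoffman's bound [10]: for a consistent finite system of linear equations and inequalities, the distance from a point to the solution set is at most a constant times the norm of its constraint violations.

**Lemma 1.** *There are constants $\kappa\in(0,1)$ and $C>0$, depending only on the network, such that every safe step, with $\Delta=P(p')-P(p)$, satisfies*

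$$\Delta\ge\kappa\,\theta_{\min}\Gamma(a,p),\tag{1}$$

$$\|p'-p\|\le C\min\big\{\sqrt\Delta,\ \theta_{\max}\sqrt{\Gamma(a,p)}\big\}.\tag{2}$$

*Consider an infinite sequence of safe steps under a fixed $a$, with the weights of step $t$ in $[u_t,v_t]$. If $\sum u_t=\infty$ and $\sum(v_t-u_t)<\infty$, then the powers converge to a point of $\mathcal E(a)$. The convergence is geometric if $\inf u_t>0$.*

*Proof.* The received powers are bounded, so there is $\mu>0$ such that

$$P(x)\le P(y)+\nabla P(y)\cdot(x-y)-\mu\|S(x)-S(y)\|^2,\qquad x,y\in X.\tag{3}$$

Write $y^j=(\Phi_{j,a(j)}(p),p_{-j})$, $\delta_j=P(y^j)-P(p)$ and $\Gamma=\Gamma(a,p)$. Then

$$p'=\Big(1-\sum_j\theta_j\Big)p+\sum_j\theta_jy^j,\tag{4}$$

and concavity gives $\Delta\ge\sum_j\theta_j\delta_j$. Optimality of water-filling gives

$$\nabla P(y^j)\cdot(y^j-p)\ge0.\tag{5}$$

By (3) and (5), $\delta_j\ge\mu g_{\min}^2\|y^j-p\|^2$, where $g_{\min}$ is the smallest gain. Hence $\|p'-p\|^2\le\sum_j\theta_j^2\delta_j/(\mu g_{\min}^2)$. The sum $\sum_j\theta_j^2\delta_j$ is at most $\Delta$, and at most $N\theta_{\max}^2\Gamma$. This proves (2).

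Next apply (3) with $y\in\mathcal E(a)$ and $x\in\mathcal F^a$. It gives $\Gamma(a,x)\ge\mu\|S(x)-S(y)\|^2$. Thus $S$ has a single value $S^*$ on $\mathcal E(a)$, and $\mathcal E(a)=\{x\in\mathcal F^a:S(x)=S^*\}$. By Hoffman's bound, the point $p^*\in\mathcal E(a)$ nearest to $p$ satisfies $\|p^*-p\|^2\le H\Gamma$. One constant $H>0$ serves for the finitely many $a$.

Let $\beta>0$ be a Lipschitz constant of $\nabla P$ on $X$. For $0<\tau\le1$, CU $j$ can deviate to $p_j+\tau(p_j^*-p_j)$. Summing the resulting lower bounds on $\delta_j$ and using concavity, we get

$$\sum_j\delta_j\ge\tau\nabla P(p)\cdot(p^*-p)-\frac{\beta\tau^2}{2}\|p^*-p\|^2\ge\Big(\tau-\frac{\beta H\tau^2}{2}\Big)\Gamma.$$

Taking $\tau=\min\{1,1/(\beta H)\}$ proves (1) with $\kappa=\tau/2$.

For the last assertion, (1) gives $\Gamma^{t+1}\le(1-\kappa u_t)\Gamma^t$, so $\Gamma^t\to0$. It also gives $u_t\sqrt{\Gamma^t}\le\frac2\kappa(\sqrt{\Gamma^t}-\sqrt{\Gamma^{t+1}})$. By (2),

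$$\sum_t\|p^{t+1}-p^t\|\le C\sqrt D\Big(\frac2\kappa+\sum_t(v_t-u_t)\Big)<\infty.$$

So the powers converge to a point with zero gap. If $\inf u_t>0$, the gaps and the step lengths decay geometrically. ∎

Now suppose that CU $i$ changes AP while the other CUs take a power step. It water-fills against the old powers $p$ but meets the new powers $p'$.

**Lemma 2.** *Let $p'$ result from a safe step from $(a,p)$, and let $w\ne a(i)$. Then*

$$P\big(\Phi_{i,w}(p),p'_{-i}\big)\ge P(p)+G_{i,w}(p').$$

*Proof.* Write $S=S(p)$, $S'=S(p')$, $\Delta=P(p')-P(p)$, and

$$\psi_k=\log\frac{S'_k}{S_k}-1+\frac{S_k}{S'_k}=\int_{S_k}^{S'_k}\frac{z-S_k}{z^2}\,dz\ge0.$$

We show that the Itakura–Saito divergence $\sum_k\psi_k$ lies between the loss of CU $i$ and $\Delta$.

The function $\varphi(x)=\sum_k(1-S_k/S_k(x))$ is concave on $X$, and $\varphi(p)=0$. By (5), $\varphi(y^j)=\nabla P(y^j)\cdot(y^j-p)\ge0$. Hence $\varphi(p')\ge0$ by (4), that is,

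$$\sum_k\psi_k\le\Delta.\tag{6}$$

Let $q=\Phi_{i,w}(p)$, with water level $\lambda$, and let $q'=\Phi_{i,w}(p')$. Fix $k\in\mathcal K_w$. CU $i$ contributes nothing to $S_k$ or $S_k'$. Put $u=\lambda g_i(k)$ and $s=g_i(k)q(k)=(u-S_k)^+$. For $z>0$ define

$$\ell(z)=\max_{y\ge0}\Big[\log(z+y)-\frac yu\Big]-\Big[\log(z+s)-\frac su\Big].$$

Then $\ell(S_k)=0$ and

$$\ell'(z)=\frac1{\max\{z,u\}}-\frac1{z+s}=\frac{(u-S_k)^+-(u-z)^+}{\max\{z,u\}\,(z+s)}.$$

Thus $|\ell'(z)|\le|z-S_k|/z^2$, and integration gives $\ell(S'_k)\le\psi_k$. Choosing $y=g_i(k)q'(k)$ in the maximum, we obtain

$$\log\frac{S'_k+g_i(k)q'(k)}{S'_k+g_i(k)q(k)}-\frac{q'(k)-q(k)}\lambda\le\psi_k.$$

Sum over $k\in\mathcal K_w$. The linear terms cancel, because both vectors use the whole budget. By (6),

$$P(q',p'_{-i})-P(q,p'_{-i})\le\Delta.$$

Since $P(q',p'_{-i})=P(p)+\Delta+G_{i,w}(p')$, the lemma follows. ∎

**Definition 2.** A network is *tie-free* if $G_{i,w}(p)\ne0$ for every association $a$, every $p\in\mathcal E(a)$, every $i$ and every $w\ne a(i)$.

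**Lemma 3.** *For any noise powers and budgets, the network is tie-free for Lebesgue-almost all gains. On a tie-free network there is $\eta>0$ such that*

$$\Gamma(a,p)<\eta\ \text{ and }\ w\ne a(i)\quad\Longrightarrow\quad|G_{i,w}(p)|>\eta.\tag{7}$$

*Proof.* We first recall why $\mathcal E(a)$ is a single point for almost all gains; this result and the use of cycles are due to [5]. Every maximizer has received powers $S^*$ and exhausts all budgets. It has $p_i(k)>0$ only if $g_i(k)=S_k^*/\lambda_i$, where $\lambda_i=\min_{k\in\mathcal K_{a(i)}}S_k^*/g_i(k)$. The difference $z$ of two distinct maximizers satisfies $\sum_kz_i(k)=0$ and $\sum_ig_i(k)z_i(k)=0$. The bipartite graph of its nonzero entries therefore has no vertex of degree one, and contains a cycle $i_1,k_1,\dots,i_r,k_r$. With $i_{r+1}=i_1$, this forces

$$\prod_mg_{i_m}(k_m)=\prod_mg_{i_{m+1}}(k_m).$$

Each of these finitely many equations defines a null set.

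Now fix $a$, $i$ and $w\ne a(i)$. The set $\mathcal E(a)$ does not depend on the vector $v=(g_i(k))_{k\in\mathcal K_w}$. For almost all values of the other gains it is a single point $p$. Scaling $v$ up strictly increases $G_{i,w}(p)$, so each ray from the origin contains at most one $v$ with a tie. The set of gains with a tie is closed in the positive orthant, and Fubini's theorem shows that it is null. Finally, (7) follows from continuity and compactness. ∎

## IV. The Truncated JASPA Algorithm and Its Convergence

### A. The Algorithm

Fix $\alpha\in(0,1/N]$ and any initial profile. Round $t=0,1,\dots$ has four steps.

1) **Inner loop.** Starting from the current powers, the CUs take $m_t\ge1$ power steps with all weights equal to $\alpha$. The result is $p^t$.

2) **Best reply.** Given a connection cost $c_i^t\ge0$, CU $i$ is *dissatisfied* if

$$\max_{w\ne a^t(i)}G_{i,w}(p^t)>c_i^t.$$

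In that case it records a maximizing AP as $b_i^t$, with ties broken at random. Otherwise it records $b_i^t=a^t(i)$.

3) **Sampling.** Each CU independently draws $a^{t+1}(i)$ uniformly from the $M$ entries $b_i^{t-M+1},\dots,b_i^t$. Here $b_i^s=b_i^0$ for $s<0$.

4) **Handover.** A CU that moves to a new AP $w$ takes the powers $\Phi_{i,w}(p^t)$. The others keep their powers.

The lengths $m_t$ may depend on the past in any way. We also allow $m_t=\infty$, the exact inner loop of [1]. Then $p^t$ is any point of $\mathcal E(a^t)$, except that $p^t=p^{t-1}$ if $a^t=a^{t-1}$ and $p^{t-1}\in\mathcal E(a^t)$. We write $\Gamma^t=\Gamma(a^t,p^t)$.

We consider three cost rules.

- **C-1) Adaptive cost.** For a fixed $\varepsilon>0$, let $c_i^t=\varepsilon(\Delta_t/\alpha)^{1/3}$. Here $\Delta_t$ is the increase of $P$ in the last step of the inner loop, and $\Delta_t=0$ if $m_t=\infty$.
- **C-2) Fixed costs.** Let $c_i^t=c_i>0$, as in [1, Remark 3].
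- **C-3) No cost.** Let $c_i^t=0$.

*Remark 1.* To implement C-1, each AP reports the change in its own part of $P$, which is one number determined by its received powers. The coefficient $\varepsilon$ may be arbitrarily small and need not be tuned to the network.

### B. Global Convergence

We say that an algorithm *settles* if, from every initial profile, the following two statements hold.

- The total number of handovers exceeds $r$ with probability at most $B\rho^r$, for some constants $B<\infty$ and $\rho<1$ and all $r$.
- Almost surely, $a^t$ is eventually constant and $p^t$ converges.

**Theorem 1.** *Let $M\ge N$ and $0<\alpha\le1/N$, and let the lengths $m_t\in\{1,2,\dots,\infty\}$ be arbitrary. Truncated JASPA settles*

1. *at a JEP under C-1, on every network;*
2. *at a $c$-JEP under C-2, on every network;*
3. *at a JEP under C-3, on every tie-free network.*

*In each case the powers converge geometrically after the last handover.*

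If $m_t=\infty$ for all $t$, the adaptive cost is identically zero, and part 1 gives [1, Theorem 2].

We need two more lemmas. Given $\gamma>0$, call a transition from $(a,p)$ to $(a',p')$ *productive* if

$$P(p')>P(p)+\min\{\gamma,\Gamma(a,p)\}.$$

**Lemma 4.** *A sequence of profiles with nondecreasing potential has at most $D/\gamma+W^N$ productive transitions.*

*Proof.* A productive transition raises $P$ by more than $\gamma$, or raises it above $\bar P(a)$. In the second case $a$ never occurs again. ∎

Call a round *mixed* if, at its sampling step, some CU has an entry in memory that differs from its current AP. Handovers and dissatisfaction occur only in mixed rounds. A *plan* from round $t_0$ selects, as a function of the history, one memory entry for each CU in each round $t\ge t_0$. Proving convergence by exhibiting favorable samples is a familiar method [11], also used in [1]. Our plans have infinite length, so we bound the number of rounds in which they depend on chance.

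**Lemma 5.** *Suppose there is an integer $Q$ with the following property. From every history up to the sampling step of a round $t_0$, some plan guarantees that at most $Q$ rounds $t\ge t_0$ are mixed. Then the total number $Z$ of mixed rounds satisfies*

$$\Pr(Z>rQ)\le(1-M^{-NQ})^r,\qquad r=0,1,\dots$$

*Proof.* The sampled APs agree with the plan with certainty in a round that is not mixed. In a mixed round they agree with conditional probability at least $M^{-N}$. So, with probability at least $M^{-NQ}$, they agree in as many of the first $Q$ mixed rounds as occur, and then they agree forever. Starting the plan at the $(rQ+1)$-th mixed round gives $\Pr(Z>(r+1)Q)\le(1-M^{-NQ})\Pr(Z>rQ)$. ∎

In both convergence proofs we first fix a number $A\ge\sqrt D$ and then choose $\gamma>0$ as follows. Under C-2 we take $2\gamma<\min_ic_i$. Under C-3 we take $2\gamma<\eta$. Under C-1 we take $\gamma$ so small that

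$$\varepsilon(\kappa x)^{1/3}\ge\min\{2\gamma,A\sqrt x\}\qquad\text{for all }x\ge0.\tag{8}$$

This is possible because $x^{1/3}/\sqrt x\to\infty$ as $x\downarrow0$. Note that $A\sqrt x\ge x$ for $0\le x\le D$.

*Proof of Theorem 1.* Take $A=\sqrt D$, and consider the following plan. In round $t_0$ every CU selects its newest record. Later rounds are owned by the CUs in cyclic order. If the owner is dissatisfied, it moves to its newest record. If the owner is satisfied but some other CU is dissatisfied, one such CU moves to its newest record. All remaining CUs stay.

Each CU selects its newest record in round $t_0$ and in every round that it owns, and every move is to a newest record. The AP planned for a CU was therefore recorded at most $N-1$ rounds earlier. Since $M\ge N$, the plan is feasible.

After round $t_0$ the inner loops do not decrease $P$, and a move of CU $i$ to $w$ increases it by $G_{i,w}(p^t)>0$. We count the moves.

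- Under C-1, (1) gives $\Delta_t\ge\kappa\alpha\Gamma^t$, which also holds when $m_t=\infty$. By (8), $G_{i,w}(p^t)>\min\{\gamma,\Gamma^t\}$, so every move is productive.
- Under C-2, every move gains more than $\gamma$ and is productive.
- Under C-3, a move with $\Gamma^t<\eta$ is productive by (7). If $\Gamma^t\ge\eta$, then $m_t$ is finite and the last inner step raised $P$ by at least $\kappa\alpha\eta$. This happens in at most $D/(\kappa\alpha\eta)$ rounds.

By Lemma 4, the number of moves is bounded independently of the history. Every round with a dissatisfied CU contains a move. A round $t\ge t_0+M$ can thus be mixed only if one of the rounds $t-M+1,\dots,t$ contains a move. Lemma 5 applies, and it gives the tail bound because there are at most $NZ$ handovers.

After the last handover the association is some fixed $a$. By Lemma 1 the powers converge geometrically to some $p^*\in\mathcal E(a)$; if an exact inner loop occurs, they are constant from then on. After the last mixed round nobody is dissatisfied, so

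$$G_{i,w}(p^*)\le\liminf_tc_i^t\qquad\text{for all }i\text{ and }w\ne a(i).\tag{9}$$

Under C-1 we have $\Delta_t\to0$, so the right side is zero. This identifies the limit in all three cases. ∎

## V. Extension to the Si-JASPA Algorithm

### A. The Algorithm

Si-JASPA [1, Table II] has no inner loop. CU $i$ keeps the length $T_i^t$ of its current stay, with $T_i^0=1$. In round $t$ the CUs perform Steps 2 and 3 at the current profile $(a^t,p^t)$. Then they all update at once.

- A CU that moves to $w$ sets $T_i^{t+1}=1$ and $p_i^{t+1}=\Phi_{i,w}(p^t)$.
- A CU that stays at $w$ sets $T_i^{t+1}=T_i^t+1$ and

$$p_i^{t+1}=(1-\alpha_{T_i^{t+1}})\,p_i^t+\alpha_{T_i^{t+1}}\Phi_{i,w}(p^t).$$

We assume that

$$1>\alpha_2\ge\alpha_3\ge\dots>0,\qquad\sum_T\alpha_T=\infty.\tag{10}$$

Rules C-2 and C-3 are unchanged. Rule C-1 becomes $c_i^0=0$ and

$$c_i^t=\varepsilon\Big(\frac{|P(p^t)-P(p^{t-1})|}{\alpha_{t+1}}\Big)^{1/3},\qquad t\ge1.$$

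A CU can compute this cost from the round number, its own signal, and the interference reports that Step 2 already requires.

### B. Global Convergence

**Theorem 2.** *Assume (10), and put $J=\min\{W,N+1\}$. Suppose that, for some integer $d\ge1$,*

$$\sum_{m=0}^{N-1}\alpha_{2+md}\le1\qquad\text{and}\qquad M\ge(N+1)(J+d-1).\tag{11}$$

*Then Si-JASPA settles*

1. *at a JEP under C-1, on every network;*
2. *at a $c$-JEP under C-2, on every network;*
3. *at a JEP under C-3, on every tie-free network, provided $\alpha_\infty:=\inf_T\alpha_T>0$.*

*Remark 2.* Condition (11) does not involve the gains or the costs. If $\alpha_2\le1/N$, take $d=1$; then $M\ge(N+1)J$ suffices. A suitable $d$ also exists whenever $\alpha_T\to0$, and hence for every nonincreasing stepsize sequence allowed in [1]. For $\alpha_T=1/T$ one can take $d=\lceil2+2\ln N\rceil$.

By Lemma 2, a single move made during a safe step raises the potential if its destination would still be attractive one round later. The plan below waits until such a destination is in the memory.

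*Proof.* Put $L=J+d-1$ and $A=\sqrt D+\Lambda C\sqrt L$, and choose $\gamma$ as in Section IV. "Bounded" will mean bounded independently of the history from which the plan starts.

**Step 1: the plan.** In round $t_0$ every CU selects its newest record. Divide the later rounds into consecutive *slots* of $L$ rounds, owned by the CUs in cyclic order.

Consider a slot with rounds $s,\dots,e$, owner $i$, and initial association $a$. Its *idle continuation* consists of the powers $\tilde p^t$, gaps $\tilde\Gamma^t$ and costs $\tilde c_j^t$, for $s\le t\le e+1$, that result if nobody moves during the slot. These are determined at the start of the slot. Put $f=e-J+1\ge s$.

*Case A: in the idle continuation, CU $i$ is dissatisfied in all of the rounds $f,\dots,e$.* Everybody stays until the first round $t\in[f,e-1]$ in which some $w\in\{b_i^f,\dots,b_i^t\}$ satisfies

$$G_{i,w}(\tilde p^{t+1})>\tilde c_i^{t+1}.\tag{12}$$

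In that round CU $i$ moves to $w$. There is no other move in the slot.

Such a round exists. Suppose not, so that everybody stays until round $e$. The record $b_i^{t+1}$ satisfies (12), so it differs from $b_i^f,\dots,b_i^t$. Thus $b_i^f,\dots,b_i^e$ are $J$ distinct APs other than $a(i)$, and $J\le W-1$. Moreover, at most one of them is unoccupied. Indeed, an unoccupied AP offers CU $i$ a constant rate. Two such APs that are each a best reply at some time offer the same rate, so the one recorded earlier would satisfy (12) when the later one does. At most $N-1$ APs other than $a(i)$ are occupied, so $J\le N$ as well. This contradicts the definition of $J$.

*Case B: otherwise.* Everybody stays in rounds $s,\dots,e-1$. Suppose some CU $j$ has recorded, during the slot, an AP $w\ne a(j)$ with

$$G_{j,w}(\tilde p^{e+1})>\min\{\gamma,\Gamma^e\}.\tag{13}$$

Then one such CU moves to such an AP in round $e$. All other CUs stay.

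**Step 2: feasibility.** At the end of a slot, its owner is at an AP that it recorded during that slot. In Case A it moved to one. In Case B it was satisfied in some round and recorded its own AP, and it either stayed there or moved to another record of the slot. Any later move also uses a record from the slot in which the move occurs.

From the first round of a CU's slot to the last round of its next slot there are $(N+1)L\le M$ rounds. Its first slot ends at most $NL$ rounds after $t_0$. Hence every planned AP is in the memory when it is needed.

**Step 3: the potential is monotone.** Each slot contains at most one move, made in its last $J$ rounds. Successive moves after round $t_0$ are therefore at least $L-J+1=d$ rounds apart.

Consider a round $t$ after the first $N$ slots. A CU that has not moved after round $t_0$ has $T_j^t\ge t-t_0\ge1+(N-1)d$. The stays $T_j^t$, in increasing order, are thus at least $1,1+d,\dots,1+(N-1)d$. By (10) and (11), the power step with weights $\alpha_{T_j^t+1}$ is safe. The same holds in the idle continuations.

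If nobody moves in round $t$, then $P(p^{t+1})\ge P(p^t)$ by Lemma 1. If CU $j$ moves to $w$, then $p^{t+1}=(\Phi_{j,w}(p^t),\tilde p^{t+1}_{-j})$. Lemma 2, with (12) or (13), gives

$$P(p^{t+1})\ge P(p^t)+G_{j,w}(\tilde p^{t+1})>P(p^t).\tag{14}$$

So $P$ is nondecreasing after the first $N$ slots.

**Step 4: the number of moves is bounded.** After the first $N$ slots, Case B moves are productive by (13) and (14). Their number is bounded by Lemma 4.

Call a slot *ordinary* if it is not among the first $N+1$ slots, nobody moves in round $s-1$, and, under C-3, $\Gamma^{s-1}<\eta$. A move in round $s-1$ is a Case B move. Under C-3, a safe step from a profile with gap at least $\eta$ raises $P$ by at least $\kappa\alpha_\infty\eta$. Hence only boundedly many slots are not ordinary.

In an ordinary slot put $\tilde p^{s-1}=p^{s-1}$ and $\tilde\Gamma^{s-1}=\Gamma^{s-1}$. We claim that, for $s\le t\le e$ and $w\ne a(j)$,

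$$G_{j,w}(\tilde p^t)>\tilde c_j^t\quad\Longrightarrow\quad G_{j,w}(\tilde p^t)>\min\Big\{2\gamma,\ A\sqrt{\tilde\Gamma^{t-1}}\Big\}.\tag{15}$$

Under C-2 this follows from the choice of $\gamma$. Under C-3 it follows from (7), because $\tilde\Gamma^t\le\Gamma^{s-1}<\eta$. Under C-1, the step from $\tilde p^{t-1}$ to $\tilde p^t$ is safe, and its weights are at least $\alpha_{t+1}$ because $T_j^{t-1}\le t$. Then (1) gives $\tilde c_j^t\ge\varepsilon(\kappa\tilde\Gamma^{t-1})^{1/3}$, and (8) proves the claim.

For a Case A move in round $t$ of an ordinary slot, apply (15) at time $t+1\le e$. Together with (12) and (14), it shows that the move is productive. The total number of moves is therefore bounded.

**Step 5: the number of mixed rounds is bounded.** Consider an ordinary slot without a move, in which some CU $j$ is dissatisfied in round $t$ and records $w$. The slot falls under Case B, it follows its idle continuation, and (13) fails.

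Put $\delta=P(p^{e+1})-P(p^t)$. By (2) and the Cauchy–Schwarz inequality, $\|p^{e+1}-p^t\|\le C\sqrt{L\delta}$. Hence

$$G_{j,w}(p^t)\le\min\{\gamma,\Gamma^e\}+\Lambda C\sqrt{L\delta}.\tag{16}$$

Both $\Gamma^e$ and $\delta$ are at most $\Gamma^{t-1}\le D$, so the right side is at most $A\sqrt{\Gamma^{t-1}}$. By (15), this forces $G_{j,w}(p^t)>2\gamma$. Now (16) gives

$$\delta>\frac{\gamma^2}{\Lambda^2C^2L}.$$

Since the total increase of $P$ is at most $D$, there are boundedly many such slots.

We have shown that boundedly many rounds contain a move or a dissatisfied CU. A round $t\ge t_0+M$ can be mixed only if one of the rounds $t-M+1,\dots,t$ is of this kind. Lemma 5 applies, and it gives the tail bound for the handovers.

**Step 6: the limit.** Almost surely the algorithm has a last mixed round. After it the association is some fixed $a$, and nobody is dissatisfied. Once all stays are at least $1+(N-1)d$, the steps are safe by (11). For some integer $o\ge0$ and all large $t$, the weights in round $t$ lie in $[\alpha_{t+2},\alpha_{t-o}]$. The series $\sum_t(\alpha_{t-o}-\alpha_{t+2})$ converges by telescoping. By Lemma 1, $p^t\to p^*\in\mathcal E(a)$, and (9) holds.

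Under C-1 the potential is eventually monotone, so $\sum_t|P(p^t)-P(p^{t-1})|<\infty$. Since $\sum_t\alpha_{t+1}=\infty$, we get $\liminf_tc_i^t=0$. Thus (9) identifies the limit in all three cases. ∎

## VI. An Example of Nonconvergence

With exact inner loops, JASPA converges on every network without any cost. The following example shows that this fails once the intermediate equilibria are removed.

Take two CUs and two APs, with $\mathcal K_1=\{1,2\}$, $\mathcal K_2=\{3\}$, and

$$n=(1,3,\tfrac54),\qquad g_1=(1,2,1),\quad\bar p_1=\tfrac52,\qquad g_2=(1,1,\tfrac1{10}),\quad\bar p_2=1.$$

CU 1 starts at AP 2 with full power. CU 2 starts at AP 1 with powers $(1-y_0,y_0)$, where $0<y_0\le1$.

**Proposition 1.** *From this initial profile, under C-3 and for every $M\ge1$, CU 1 changes AP infinitely often on every sample path. This holds for Si-JASPA with any stepsizes satisfying (10), and for truncated JASPA with any finite lengths $m_t$.*

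*Proof.* We show by induction that two properties persist.

- CU 2 is at AP 1 with powers $(1-y,y)$, where $0<y\le1$.
- CU 1 is either at AP 2 with full power, or at AP 1 with powers $(1+x,\frac32-x)$, where $0\le x\le\frac34$.

In such a profile, the interference plus noise seen by CU 2 is $(1,3)$ or $(2+x,6-2x)$. The second entry exceeds the first by more than $1$, so its water-filling vector is $(1,0)$. Both entries are at most $6$, so its rate is at least $\log\frac76$. AP 2 offers it at most $\log\frac{27}{25}$, so it is never dissatisfied. A step of weight $u<1$ replaces $y$ by $(1-u)y>0$. The water-filling vector of CU 1 at AP 1 has $x=\frac34y$. This completes the induction.

The rate of CU 1 is $\log3$ at AP 2. At AP 1 it is

$$\log\frac{(3-y+x)(6+y-2x)}{(2-y)(3+y)}=\log\Big(3+\frac{(2y-x)(y+2x)}{(2-y)(3+y)}\Big).\tag{17}$$

For $x=\frac34y$ this exceeds $\log 3$. So CU 1 is always dissatisfied at AP 2, and leaves it within $M$ rounds.

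Suppose that CU 1 eventually stays at AP 1 forever. Index the subsequent power steps by $t$, and let $v_t$ and $u_t$ be the weights of CUs 1 and 2. In both algorithms $u_t\le v_t$, $\sup v_t<1$, $\sum v_t=\infty$ and $\sum(v_t-u_t)<\infty$. The updates are

$$y_{t+1}=(1-u_t)y_t,\qquad x_{t+1}=(1-v_t)x_t+\tfrac34v_ty_t.$$

It follows that

$$\frac{x_{t+1}}{y_{t+1}}\ge\frac{1-v_t}{1-u_t}\cdot\frac{x_t}{y_t}+\frac34v_t.$$

The factors $(1-v_t)/(1-u_t)$ lie in $(0,1]$ and have a positive infinite product. Hence $x_t/y_t\to\infty$. Eventually $x_t>2y_t$ at all times, so by (17) CU 1 is dissatisfied in every round. It must then leave within $M$ rounds, a contradiction. ∎

## VII. Conclusion

The convergence theorem of [1] does not need exact intermediate equilibria. With an adaptive connection cost, one safe power step per round suffices on every network, with the original memory $M\ge N$. With the stepsizes and memory of (10) and (11), powers and associations can also be updated simultaneously.

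We do not claim that the memory in (11) is minimal. The constants in the tail bounds depend on the network and give no polynomial running time. One case remains open: Si-JASPA with no cost and stepsizes tending to zero, on tie-free networks.

## References

[1] M. Hong, A. Garcia and J. Barrera, "Joint distributed access point selection and power allocation in cognitive radio networks," *Proc. IEEE INFOCOM*, 2011; arXiv:1102.2176.

[2] M. Hong, A. Garcia and J. Barrera, "Distributed uplink resource allocation in cognitive radio networks – Part II: Equilibria and algorithms for joint access point selection and power allocation," arXiv:1102.1965, 2011.

[3] M. Hong, A. Garcia, J. Barrera and S. G. Wilson, "Joint access point selection and power allocation for uplink wireless networks," *IEEE Trans. Signal Process.*, 2013; arXiv:1207.4393.

[4] W. Yu, W. Rhee, S. Boyd and J. M. Cioffi, "Iterative water-filling for Gaussian vector multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

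[5] P. Mertikopoulos, E. V. Belmega, A. L. Moustakas and S. Lasaulce, "Dynamic power allocation games in parallel multiple access channels," arXiv:1011.5610, 2010; see also arXiv:1103.3541.

[6] S. Sagratella, "Algorithms for generalized potential games with mixed-integer variables," *Comput. Optim. Appl.*, vol. 68, 2017.

[7] F. Fabiani, B. Franci, S. Sagratella, M. Schmidt and M. Staudigl, "Proximal-like algorithms for equilibrium seeking in mixed-integer Nash equilibrium problems," arXiv:2203.15410, 2022.

[8] N. Jindal, W. Rhee, S. Vishwanath, S. A. Jafar and A. Goldsmith, "Sum power iterative water-filling for multi-antenna Gaussian broadcast channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[9] Z.-Q. Luo and P. Tseng, "Error bounds and convergence analysis of feasible descent methods: A general approach," *Ann. Oper. Res.*, vol. 46, 1993.

[10] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

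[11] H. P. Young, "The evolution of conventions," *Econometrica*, vol. 61, 1993.
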